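# A Pivot-Based Scheme for Locally Private Association Rule Mining with Spectral Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Wang and Zhao stated that their algebraic perturbation scheme changes itemset supports by at most $2.618\,\sigma_{k+1}^2/m$, where $\sigma_{k+1}$ is the $(k+1)$st singular value of the matrix of $m$ transactions. We show that this bound fails for long itemsets, and we replace it. Suppose the data providers arrive in random order and each holds at most $s$ of $n$ items. In our protocol each provider sends one $\varepsilon$-locally differentially private bit. For $\varepsilon,\alpha,\eta\in(0,1]$ and $m\ge 2^{O(k/\eta)}s\log n/(\varepsilon\alpha)^2$, with probability 0.99 every itemset, of every size $h$, has its support estimated within $(1+\eta)\frac h2 w_k^2/m+h\alpha$. Here $w_k\le\sigma_{k+1}$ is the Kolmogorov width of the columns. For transactions of unrestricted size and $n\ll m\ll n^2$, no locally private protocol that contacts each provider once can lower the coefficient $h/2$.

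## 1 Introduction

This paper studies how accurately a data miner can learn itemset supports, the basic quantities of association rule mining [2], when each transaction belongs to a different data provider who does not trust the miner.

Early solutions randomize every transaction by a fixed rule [3, 4]. Zhang, Wang and Zhao [1] proposed instead that the miner guide the providers, by sending them the $k$ leading right singular vectors of the transaction matrix. Their main theorem bounds the support error by $2.618\,\sigma_{k+1}^2/m$. Such a bound is attractive because it promises accuracy for all itemsets whenever the data are close to low rank.

Later work adopted local differential privacy (LDP) [5, 6]. There are practical LDP heuristics for frequent itemsets [7] and worst-case guarantees for marginals [8, 9]. The worst-case guarantees do not use low-rank structure. For example, the Fourier method of [8] needs on the order of $n^h$ providers for all $h$-itemsets over $n$ items. With a trusted curator, Boedihardjo, Strohmer and Vershynin [10] obtain accuracy from nearly linearly many records, but only on average over the itemsets.

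We show that the bound of [1] is false as stated (Proposition 1), and we give a new scheme for the same two-way setting. For providers arriving in random order and privacy parameter $\varepsilon\le1$, it has the following features.

- **Accuracy for every itemset.** With high probability, the error on $h$-itemsets is at most $(1+\eta)\frac h2w_k^2/m+h\alpha$, for all $h$ at once. The width $w_k$ is at most $\sigma_{k+1}$ and can be arbitrarily smaller. The miner can also produce a synthetic database for ordinary mining software, with $2h/3$ in place of $h/2$ (Theorem 1 and Corollary 1).
- **Few providers.** If transactions have at most $s$ items, $2^{O(k/\eta)}s\log n/(\varepsilon\alpha)^2$ providers suffice, whatever $h$ is. For fixed $k$ and $\eta$ and $s\le\sqrt n$, this matches our lower bound for estimating single items (Theorem 4, which assumes $\alpha\le1/6$ and $m\ge3/\alpha$).
- **Provable privacy.** Each provider sends one $\varepsilon$-LDP bit. The guidance is learned from these bits, so the analysis does not assume that the miner knows anything about the spectrum (Theorem 2).
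- **An optimal coefficient.** Consider LDP protocols that contact each provider once, with unrestricted transaction size and $m/n\to\infty$. If $m=o(n^2)$, none improves the coefficient $h/2$. If $m$ is polynomial in $n$, none achieves a coefficient independent of $h$ (Theorem 3).

Section 2 sets up the model, examines the scheme of [1] and outlines ours. Section 3 specifies the protocol. Section 4 proves the upper and lower bounds. Section 5 accounts for the overhead, and Sect. 6 lists what remains open.

## 2 Approaches

We first fix the models of data and miners. We then recall the projection approach and explain why a different design is needed.

### 2.1 Model of Data and Transactions

The items are $1,\dots,n$, with $n\ge2$. The database is a matrix $T\in\{0,1\}^{m\times n}$ whose rows are the transactions. We identify a transaction $t$ with its set of items, and write $\langle t\rangle_j$ for its $j$th entry. A known number $s\ge1$ bounds the size of every transaction; $s=n$ is allowed. The support $supp(B)$ of a nonempty itemset $B$ is the fraction of rows that contain $B$.

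A prime denotes transposition of a matrix or vector. Put $M=T'T/m$, and let $M_W$ be its principal submatrix on an index set $W$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $T$, padded with zeros. The *Kolmogorov width* of the columns $T_1,\dots,T_n$ is

$$w_k=\min_{E\subseteq\mathbb R^m,\ \dim E\le k}\ \max_j\ \mathrm{dist}(T_j,E).\tag{1}$$

Taking for $E$ the span of the $k$ leading left singular vectors gives $w_k\le\sigma_{k+1}$. The gap can be arbitrarily large: repeating every column $N$ times multiplies $\sigma_{k+1}^2$ by $N$ and leaves $w_k$ unchanged.

### 2.2 Model of Data Miners

In a *sequential protocol*, the providers arrive in uniformly random order and each is contacted once. The miner sends guidance computed from its own coins and the earlier replies. The provider replies using the guidance, its transaction and private coins. The miner may retain and analyze everything it sees.

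### 2.3 Projection Approach

In [1] the guidance is the matrix $V_k$ of the $k$ leading eigenvectors of $T'T$. A provider computes $tV_kV_k'$ and keeps the items whose coordinates are at least $1-\rho_{\rm t}$. It then adds each item absent from $t$ with probability $\rho_{\rm m}$. The actual protocol can only estimate $V_k$; we grant it the exact matrix.

Let $supp'$ denote supports after perturbation. The *degree of accuracy* $\gamma$ of [1] is the larger of two errors. One is the largest value of $supp-supp'$ on a frequent itemset, and the other is the largest value of $supp'-supp$ on an infrequent one. Theorem 1 of [1] asserts that $\gamma\le2.618\,\sigma_{k+1}^2/m$.

### 2.4 Problems of the Projection Approach

The first problem is that errors in different items add up.

**Proposition 1.** *Let $k\ge1$, $0<\rho_{\rm t}<1$ and $h\ge\max\{3,1/\rho_{\rm t}\}$. There is a database with $\sigma_{k+1}=1$ on which the projection approach has $\gamma\ge h\sigma_{k+1}^2/m$, for every $\rho_{\rm m}$ and all positive support thresholds.*

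*Proof.* Let $J_h$ be the $h\times h$ all-ones matrix. Let $T$ be block diagonal, with one block $J_h-\mathrm{Id}$ and $k-1$ blocks $J_2$. Its $k$ largest singular values are $h-1$ and $k-1$ copies of 2, and the next one is 1. The columns of $V_k$ span the indicator vectors of the $k$ blocks.

Let $B$ be the set of items of the first block, so that $supp(B)=0$. Each of the first $h$ rows projects to $1-1/h\ge1-\rho_{\rm t}$ on all of $B$. The noise only adds items. Hence $supp'(B)\ge h/m$. ∎

For $k=1$ this example has $\gamma=1$, against a claimed bound of $2.618/h$. The text of [1] calls $\sigma_i$ an eigenvalue of $T'T$; since $\sigma_{k+1}=1$ here, the example applies under that reading too. The proof in [1] is deferred to a technical report that we have not seen, so Proposition 1 concerns the published statement.

A weaker bound does hold when $\rho_{\rm m}=0$. Every changed entry has a residual of magnitude at least $\min\{\rho_{\rm t},1-\rho_{\rm t}\}$, and each column of $T-TV_kV_k'$ has norm at most $\sigma_{k+1}$. So at the best threshold, $\rho_{\rm t}=1/2$, the error on $h$-itemsets is at most $4h\sigma_{k+1}^2/m$.

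The second problem is the privacy metric of [1], which counts only disclosures of items that belong to no frequent itemset of the transaction. With a single support threshold, a provider who sends all its frequent items in the clear scores perfectly on this metric and causes no error. We therefore measure privacy by LDP.

### 2.5 Our New Approach

Our guidance is built from $r$ actual items, called *pivots*. Their presence or absence divides the transactions into at most $2^r$ classes. The miner searches privately for pivots that leave every item with a small average variance inside the classes. It then estimates the frequency of each item in each class. These frequencies confine every support to an interval, whose length we bound by the sum of the variances.

Several ingredients come from earlier work.

- The closest precedent is [10], which partitions the data using a spectral projection and controls higher moments by the loss of covariance. That bound is in the mean square and carries a factor $4^h$. Conditioning on a few variables to weaken correlations is also familiar from rounding algorithms [17].
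- Selecting pivots of maximal volume goes back to Goreinov and Tyrtyshnikov [11]. The trace estimate in Lemma 2 is due to de Hoog and Hegland [12]. Oversampled bounds appear in [13] and, for the Kolmogorov width, in Neumayer and Ullrich [14]; see also [15]. The greedy start follows [16]. Lemma 2 adapts these arguments to noisy, partly observed entries.
- The intervals are the classical Fréchet bounds applied within classes, as in the literature on partial identification [18].
- The one-bit reply is a variant of the mechanisms of [19, 20]. The lower bounds use the methods of [6, 19, 21, 22].

Our contribution is the resulting guarantee for all itemsets and the determination of its coefficient.

## 3 Communication Protocol and Related Components

The protocol has an integer parameter $r\ge1$ and parameters $\varepsilon,\alpha\in(0,1]$. It does not need to know $k$. Put

$$\tau=\frac{e^\varepsilon-1}{e^\varepsilon+1},\qquad \beta=\frac{\alpha}{18r},\qquad \xi=\frac{\beta}{2r},\qquad \zeta=\frac{\alpha}{12\cdot2^r}.\tag{2}$$

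### 3.1 The Communication Protocol

The miner cuts the first arrivals into $4r^3$ *search batches* of $\lfloor m/(8r^3)\rfloor$ providers each. The last $\lfloor m/2\rfloor$ providers form the *final batch*. For each batch that it uses, the miner chooses a map $z$ from transactions to 0/1 vectors, such that $z(t)$ has at most $|t|+1$ ones. It estimates the mean of $z$ as follows.

```
M1. Send each provider in the batch the map z and a fresh
    standard Gaussian vector g of the same dimension.
M2. Receive one bit b ∈ {−1,+1}, drawn according to (3).
M3. Average the vectors (4) over the batch.
```

The provider holding $t$ draws $b$ with

$$\mathbb E\,b=\tau\,\min\Big\{1,\frac{\|z(t)\|_2}{\sqrt{s+1}}\Big\}\,\mathrm{sign}\big(g'z(t)\big),\tag{3}$$

and the miner forms

$$\hat z=\frac{\sqrt{\pi(s+1)/2}}{\tau}\;b\,g.\tag{4}$$

### 3.2 Related Components

Two components remain: the search for pivots, and the computation of the output.

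**Computation of the Pivots.** If $r\ge n$, all items are pivots and the search is skipped. Otherwise the miner maintains a partly known symmetric estimate $\hat M$ of $M$. A batch with $z(t)=t$ estimates the diagonal, and a batch with $z(t)=\langle t\rangle_j\,t$ estimates column $j$. The entries $\hat M_{ij}=\hat M_{ji}$ are fixed the first time either is estimated. Put

$$K=\hat M+2\beta\,\mathrm{Id},\qquad d(j\mid S)=\frac{\det K_{S\cup\{j\}}}{\det K_S},$$

where the empty determinant is 1.

```
Algorithm Pivot Search
S1. Estimate the diagonal. Set S = ∅.
S2. While |S| < r: add to S an item j ∉ S that maximizes d(j|S),
    and estimate column j.
S3. While replacing some i ∈ S by some j ∉ S multiplies det K_S by
    more than 1 + 1/r: make the exchange, and estimate column j.
```

Each decision uses only the diagonal and the columns of the current pivots.

**Computation of the Output.** The class of $t$ is $c(t)=t\cap S$. Let $P_c$ be the fraction of rows in class $c$, and let $P_{cj}$ be the fraction that lie in class $c$ and contain $j$. This *table* $P$ is the mean of the map $z(t)$ that places the vector $(1,t)$ in the block indexed by $c(t)$ and zeros elsewhere. The final batch estimates it.

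Call a table *valid* if $0\le P_{cj}\le P_c$ and $\sum_cP_c=1$. The miner finds a valid table $\hat P$ within $\zeta$ of the estimate in every entry. If there is none, or if the search meets a nonpositive determinant or runs out of batches, the output is arbitrary.

For an itemset $B$ define

$$
\begin{aligned}
F_{\rm lo}(B)&=\sum_c\max\Big\{0,\ P_c-\sum_{j\in B}(P_c-P_{cj})\Big\},\\
F_{\rm up}(B)&=\sum_c\min_{j\in B}P_{cj},\qquad
F_{\rm ind}(B)=\sum_{c:\,P_c>0}P_c\prod_{j\in B}\frac{P_{cj}}{P_c}.
\end{aligned}\tag{5}
$$

Hats denote the same expressions computed from $\hat P$. The *direct estimate* of $supp(B)$ is $(\hat F_{\rm lo}(B)+\hat F_{\rm up}(B))/2$. The *synthetic database* consists of $m$ independent rows generated as follows.

```
Algorithm Synthesis
G1. Draw a class c with probability P̂_c.
G2. With probability 1/3, give all items one common uniform number
    in [0,1]. Otherwise give them independent uniform numbers.
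G3. Include item j if its number is below P̂_cj / P̂_c.
```

A synthetic row contains $B$ with probability $(\hat F_{\rm up}(B)+2\hat F_{\rm ind}(B))/3$.

## 4 Analysis on Accuracy and Privacy

We prove the accuracy bound first, then the privacy guarantee, and finally the lower bounds. The letters $C$ and $c_0$ denote positive absolute constants that may change between occurrences.

### 4.1 Accuracy Metric

**Definition 1.** *For an output that assigns a value $supp'(B)$ to each itemset, the error at size $h$ is $\gamma_h=\max_{|B|=h}|supp'(B)-supp(B)|$.*

The degree of accuracy $\gamma$ of [1] is at most $\max_h\gamma_h$, whatever the support thresholds are.

**Theorem 1.** *Let $r\ge1$, $\varepsilon,\alpha\in(0,1]$ and $0<p<1$. Suppose that all transactions have at most $s$ items, that the providers arrive in uniformly random order, and that*

$$m\ \ge\ C\,5^r\,\frac{s\ln(n/p)}{\varepsilon^2\alpha^2}.\tag{6}$$

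*For $1\le k\le r$ put*

$$\theta_k=\frac{r+2}{r+1-k},\qquad \Lambda_k=\frac{\theta_k}{m}\min\{\sigma_{k+1}^2,\ \theta_kw_k^2\}.$$

*With probability at least $1-p$, the following hold for all $1\le k\le r$ and $1\le h\le n$:*

$$\gamma_h\le\frac h2\Lambda_k+h\alpha\quad\text{for the direct estimates},\tag{7}$$

$$\gamma_h\le\frac{2h}3\Lambda_k+h\alpha\quad\text{for the synthetic database}.\tag{8}$$

**Corollary 1.** *Let $k\ge1$, $0<\eta\le1$ and $r=k+\lceil3(k+1)/\eta\rceil$. Under the assumptions of Theorem 1, both bounds hold with $\Lambda_k$ replaced by $(1+\eta)w_k^2/m$, which is at most $(1+\eta)\sigma_{k+1}^2/m$.*

Indeed, $\theta_k=1+(k+1)/(r+1-k)\le1+\eta/3$, so $\theta_k^2\le1+\eta$.

Up to the factor $1+\eta$, the coefficient in (7) is one eighth of the coefficient $4h$ obtained in Sect. 2.4 for the projection approach. It is also half of the coefficient that Proposition 1 forces on that approach. For $\eta=0.04$ and $h\le5$, which covers all frequent itemsets in the experiment of [1], it is below the claimed 2.618.

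The proof of Theorem 1 rests on three lemmas.

**Lemma 1.** *Under the assumptions of Theorem 1, with probability at least $1-p/2$, every entry estimated by a search batch is within $\xi$ of the corresponding entry of $M$, and every entry estimated by the final batch is within $\zeta$ of the corresponding entry of $P$.*

*Proof.* Consider a batch of size $N$ with target accuracy $a\in\{\xi,\zeta\}$. There are two sources of error.

The first is sampling. The batch is a uniformly random set of $N$ rows. By Hoeffding's inequality for sampling without replacement [23], the batch mean of a fixed 0/1 statistic differs from its database mean by more than $a/2$ with probability at most $2e^{-Na^2/2}$. The map $z$ is chosen adaptively, so we take a union bound over all statistics that could be requested. There are at most $n^2$ for a search batch and at most $n^r2^r(n+1)$ for the final batch.

The second is the randomization. Condition on the arrival order and on all earlier messages. Then $z$ is fixed, and the vectors $\hat z$ of the batch are independent. For $v\ne0$, rotation invariance gives $\mathbb E[g\,\mathrm{sign}(g'v)]=\sqrt{2/\pi}\,v/\|v\|_2$. Since $\|z(t)\|_2^2\le s+1$, equations (3) and (4) give $\mathbb E\hat z=z(t)$. This also holds when $z(t)=0$.

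Each coordinate of $\hat z$ has the absolute value of a centered Gaussian variable of variance $\pi(s+1)/(2\tau^2)\le Cs/\varepsilon^2$. It is therefore sub-Gaussian. By [24, Proposition 5.10], its batch average deviates from its mean by more than $a/2$ with probability at most $Ce^{-c_0Na^2\varepsilon^2/s}$.

The logarithm of the total number of events considered is at most $Cr\ln n$. So it suffices that $N\ge Crs\ln(n/p)/(\varepsilon a)^2$ for every batch. By (2), this holds when $m\ge C(r^8+r4^r)\,s\ln(n/p)/(\varepsilon\alpha)^2$, which follows from (6). ∎

For the final pivot set $S$, the average variance of item $j$ within the classes is

$$v_j=\sum_{c:\,P_c>0}P_c\,\frac{P_{cj}}{P_c}\Big(1-\frac{P_{cj}}{P_c}\Big).$$

**Lemma 2.** *If the estimates satisfy the bounds of Lemma 1, the search ends within $4r^3$ batches, and $v_j\le\Lambda_k+\alpha/2$ for every item $j$ and every $1\le k\le r$.*

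*Proof.* Pivots have $v_j=0$, so we may assume $r<n$. Let $W$ be a set of at most $2r$ items on which all entries of $\hat M$ are known. Then $\|\hat M_W-M_W\|\le2r\xi=\beta$, and hence

$$M_W+\beta\,\mathrm{Id}\ \preceq\ K_W\ \preceq\ M_W+3\beta\,\mathrm{Id}.\tag{9}$$

In particular, all determinants met by the search are positive.

*Number of batches.* Let $S_0=\{j_1,\dots,j_r\}$ be the result of Step S2, and put $d_i=d(j_i\mid\{j_1,\dots,j_{i-1}\})$. Then $\det K_{S_0}=d_1\cdots d_r$.

Let $S$ be any later pivot set. All entries on $S_0\cup S$ are known, so by (9) the matrix $K_{S_0\cup S}$ is the Gram matrix of some vectors $y_j$. By the greedy choice, each $y_j$ with $j\in S$ has squared distance at most $d_i$ from the span of $y_{j_1},\dots,y_{j_{i-1}}$. The Eckart–Young theorem shows that the $i$th largest eigenvalue of $K_S$ is at most $rd_i$. Therefore $\det K_S\le r^r\det K_{S_0}$.

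Step S3 thus makes at most $r\ln r/\ln(1+1/r)\le2r^2\ln r$ exchanges. The search uses at most $1+r+2r^2\ln r\le4r^3$ batches.

*Variance.* Let $S$ be the final pivot set, let $j\notin S$, and put $W=S\cup\{j\}$. The variational formula for a Schur complement and (9) give

$$d(j\mid S)=\min_{\langle u\rangle_j=1}u'K_Wu\ \ge\ \min_{\langle u\rangle_j=1}u'M_Wu=\frac1m\,\mathrm{dist}\big(T_j,\mathrm{span}\{T_i:i\in S\}\big)^2\ \ge\ v_j.$$

The last step holds because every vector in the span is constant on each class, and the best constant approximation on a class is the class mean.

By Cramer's rule and the stopping condition of Step S3,

$$\mathrm{tr}\,K_W^{-1}=\sum_{i\in W}\frac{\det K_{W\setminus\{i\}}}{\det K_W}\le\frac{1+r(1+1/r)}{d(j\mid S)}=\frac{r+2}{d(j\mid S)}.$$

Let $\lambda_1\ge\dots\ge\lambda_{r+1}$ be the eigenvalues of $M_W$, and let $\bar\lambda$ be the average of $\lambda_{k+1},\dots,\lambda_{r+1}$. By (9) and the convexity of $1/x$,

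$$\mathrm{tr}\,K_W^{-1}\ge\sum_{i>k}\frac1{\lambda_i+3\beta}\ge\frac{r+1-k}{\bar\lambda+3\beta}.$$

Together these inequalities give $v_j\le\theta_k(\bar\lambda+3\beta)$.

Interlacing gives $\bar\lambda\le\sigma_{k+1}^2/m$. The Eckart–Young theorem and (1) give $\sum_{i>k}\lambda_i\le(r+1)w_k^2/m$, so also $\bar\lambda\le\theta_kw_k^2/m$. Finally, $\theta_k\le r+2\le3r$, so $3\theta_k\beta\le\alpha/2$. ∎

The next lemma converts variances into support errors. It is the source of the constants $1/2$ and $2/3$.

**Lemma 3.** *Let $x_1,\dots,x_h\in[0,1]$ and $y_j=1-x_j$. Put $Y=\sum_jy_j$ and*

$$\ell=\max\{0,1-Y\},\qquad u=\min_jx_j,\qquad q=\prod_jx_j,\qquad V=\sum_jx_jy_j.$$

*Then $\ell\le q\le u$, $\ u-\ell\le V$, and $q-\ell\le V/2$. Consequently, every $f\in[\ell,u]$ satisfies*

$$\Big|f-\frac{\ell+u}2\Big|\le\frac V2,\qquad\Big|f-\frac{u+2q}3\Big|\le\frac{2V}3.\tag{10}$$

*Proof.* The inequalities $\ell\le q\le u$ follow from the union bound and monotonicity for independent events of probabilities $x_j$.

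We have $V\ge uY$. If $Y\ge1$, then $u-\ell=u\le V$. If $Y<1$, then

$$u-\ell=Y-(1-u)\le Y-(1-u)Y=uY\le V.$$

For the bound on $q-\ell$, suppose first that $Y\le1$. Bonferroni's inequality gives

$$q-\ell\le\sum_{i<j}y_iy_j=\frac12\sum_iy_i(Y-y_i)\le\frac V2.$$

Now suppose $Y>1$, so that $\ell=0$. We may assume $q>0$. The ratio $V/q=\sum_jy_j/\prod_{i\ne j}x_i$ does not increase when every $y_j$ is divided by $Y$. After this division the sum of the $y_j$ is 1, and the previous case shows that the ratio is at least 2.

The first part of (10) is immediate. For the second,

$$f-\frac{u+2q}3\le\frac23(u-q)\le\frac{2V}3,\qquad \frac{u+2q}3-f\le\frac{u-\ell}3+\frac{2(q-\ell)}3\le\frac{2V}3.\qquad∎$$

*Proof of Theorem 1.* Assume the event of Lemma 1, and fix an $h$-itemset $B$. In a nonempty class $c$, apply Lemma 3 to the numbers $x_j=P_{cj}/P_c$, $j\in B$. By the union bound and monotonicity, the fraction of the class that contains $B$ lies in $[\ell,u]$. Multiply (10) by $P_c$, sum over the classes, and use Lemma 2. This gives

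$$\Big|supp(B)-\frac{F_{\rm lo}(B)+F_{\rm up}(B)}2\Big|\le\frac12\sum_{j\in B}v_j\le\frac h2\Lambda_k+\frac{h\alpha}4,\tag{11}$$

$$\Big|supp(B)-\frac{F_{\rm up}(B)+2F_{\rm ind}(B)}3\Big|\le\frac23\sum_{j\in B}v_j\le\frac{2h}3\Lambda_k+\frac{h\alpha}3.\tag{12}$$

The true table is valid and within $\zeta$ of its estimate. So $\hat P$ exists, and it differs from $P$ by at most $2\zeta$ in each entry.

On the convex set of valid tables, each summand in (5) is $(2h-1)$-Lipschitz in the maximum norm. This is clear for $F_{\rm lo}$ and $F_{\rm up}$. For a summand of $F_{\rm ind}$, the derivatives in the $h$ variables $P_{cj}$ lie in $[0,1]$, the derivative in $P_c$ lies in $[1-h,0]$, and the summand extends continuously by zero to $P_c=0$. Replacing $P$ by $\hat P$ therefore changes each expression in (5) by at most $2^r(2h-1)\,2\zeta\le h\alpha/3$. With (11), this proves (7).

By Hoeffding's inequality, the probability that some itemset $B$ has a synthetic support further than $|B|\alpha/3$ from its expectation is at most

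$$\sum_{h\ge1}2n^he^{-2mh^2\alpha^2/9}\le p/2,$$

where we used (6). With (12), this proves (8). ∎

### 4.2 Privacy Metric

**Definition 2** ([5, 6]). *A sequential protocol is $\varepsilon$-LDP if, for every guidance, any two transactions give each set of replies probabilities that are within a factor $e^\varepsilon$ of each other.*

By Bayes' rule, such a reply changes the miner's odds on any statement about the transaction by a factor of at most $e^\varepsilon$. This protects frequent and infrequent items alike.

**Theorem 2.** *The protocol of Sect. 3 is $\varepsilon$-LDP, for every database and every choice of $z$ and $g$.*

*Proof.* By (3), each value of $b$ has probability between $(1-\tau)/2$ and $(1+\tau)/2$. The ratio of these numbers is $e^\varepsilon$. Each provider sends nothing else. ∎

The pivots, the table and the synthetic database are computed from the replies alone, so publishing them discloses nothing further.

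### 4.3 Lower Bounds

We now show that no other sequential LDP protocol can do better in the stated ranges.

**Theorem 3.** *Fix $h$ and $\varepsilon\in(0,1]$, and let $n\to\infty$ with $m/n\to\infty$. For each $n$, take any sequential $\varepsilon$-LDP protocol for transactions of unrestricted size.*

*(a) Let $h\ge2$, $\lambda=(h-1)/h^2$ and $m=o(n^2)$. There are databases with $w_1^2/m\le\lambda+o(1)$ and $\sigma_{h+1}^2/m\le\lambda+o(1)$ on which $\gamma_h\ge h\lambda/2-o(1)$ with probability at least $1/2-o(1)$.*

*(b) Let $d\ge3$ divide $h$, and let $m=o(n^d)$. For large $n$ there are databases with $\sigma_2^2/m\le d/h$ on which $\gamma_h\ge2^{-d}-o(1)$ with probability at least $1/2-o(1)$.*

Part (a) shows that the coefficient $h/2$ is optimal in front of $w_k^2/m$ for every $k\ge1$, and in front of $\sigma_{k+1}^2/m$ for every $k\ge h$. For fixed parameters our protocol needs only $O(n\log n)$ providers, so it operates within the range of (a).

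Part (b) shows that the coefficient must be at least $h/(d2^d)$ when $m=o(n^d)$. Thus no constant in place of 2.618 makes the bound of [1] valid for a sequential LDP protocol when $m$ is superlinear and polynomial in $n$. This remains so if an additive $o(1)$ is allowed.

We use the following form of a standard argument [21, 22]. A *transcript* consists of the miner's coins and all messages.

**Lemma 4.** *Let $\mu$ be a distribution on transactions. Let $f_1,\dots,f_N$ be pairwise orthogonal in $L^2(\mu)$, with $\|f_i\|^2\le D$, and suppose that each $\mu_i=(1+f_i)\mu$ is a probability distribution. Let $\Pi$ and $\Pi_i$ be the laws of the transcript of a sequential $\varepsilon$-LDP protocol when the $m$ transactions are drawn independently from $\mu$ and $\mu_i$, respectively. Then*

$$\sum_{i=1}^N\mathrm{KL}(\Pi\,\|\,\Pi_i)\le mDe^\varepsilon(e^\varepsilon-1)^2.$$

*Proof.* Fix the history up to and including the guidance for one provider. Let $Q$ be the law of the reply under $\mu$. Given the transaction $t$, the reply $y$ has a density $\phi_y(t)\in[e^{-\varepsilon},e^\varepsilon]$ with respect to $Q$.

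Each $f_i$ has mean zero. So under $\mu_i$ the reply has density $1+\langle f_i,\phi_y-1\rangle$, where the inner product is that of $L^2(\mu)$, and this density is at least $e^{-\varepsilon}$. Bounding KL by $\chi^2$, the divergence of this step is at most

$$e^\varepsilon\int\langle f_i,\phi_y-1\rangle^2\,dQ(y).$$

By Bessel's inequality, the sum over $i$ is at most $De^\varepsilon(e^\varepsilon-1)^2$. The chain rule averages these divergences over histories drawn from $\Pi$, which does not depend on $i$. Summing over the providers finishes the proof. ∎

*Proof of Theorem 3.* In each part we construct a product distribution $\mu$, a family $\mathcal B$ of $h$-itemsets, and distributions $\mu_B^\pm=(1+f_B^\pm)\mu$ for $B\in\mathcal B$. They have three properties:

1. The function $f_B^\pm$ depends only on the items in $B$, and its norm is bounded in terms of $h$.
2. For each sign, the functions $f_B^\pm$ with $B\in\mathcal B$ are pairwise orthogonal, and $m=o(|\mathcal B|)$.
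3. A transaction contains $B$ with probability $\Delta$ under $\mu_B^+$, and with probability 0 under $\mu_B^-$.

*The support error.* By Lemma 4 and Pinsker's inequality, some $B$ has both of its transcript laws within total variation distance $o(1)$ of $\Pi$. So either $supp'(B)\ge\Delta/2$ with probability at least $1/2$ under $\mu_B^-$, or $supp'(B)<\Delta/2$ with probability at least $1/2-o(1)$ under $\mu_B^+$. The support of $B$ is 0 in the first case and converges in probability to $\Delta$ in the second. Hence, under one of the two distributions, $\gamma_h\ge\Delta/2-o(1)$ with probability at least $1/2-o(1)$.

*The spectrum.* Let $\Sigma$ be the covariance matrix of that distribution, and let $Z$ be $T$ with the distribution's mean subtracted from each row. A row of $Z$ consists of one bounded block of $h$ coordinates and further bounded coordinates, with the block and those coordinates mutually independent. Its sub-Gaussian norm is therefore bounded in terms of $h$.

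For independent, identically distributed rows of bounded sub-Gaussian norm and $m\ge n$, we have $\|Z'Z/m-\Sigma\|=O(\sqrt{n/m})$ with probability $1-e^{-\Omega(n)}$ [24, Theorem 5.39 and Remark 5.40]. All columns of $T-Z$ are multiples of the all-ones vector. Writing $\lambda_i(\Sigma)$ for the $i$th largest eigenvalue, we obtain with probability $1-o(1)$

$$\frac{\sigma_{i+1}^2}m\le\lambda_i(\Sigma)+o(1)\quad\text{for all }i\le n,\qquad\frac{w_1^2}m\le\max_j\Sigma_{jj}+o(1).\tag{13}$$

Independent rows are exchangeable. By averaging, some fixed database satisfies (13) and, under a random arrival order, has $\gamma_h\ge\Delta/2-o(1)$ with probability at least $1/2-o(1)$. It remains to give the constructions.

*Construction for (a).* Under $\mu$, each item is absent independently with probability $1/h$. Under $\mu_B^+$, all items of $B$ are absent with probability $1/h$, and otherwise all are present. Under $\mu_B^-$, exactly one item of $B$, chosen uniformly, is absent. Items outside $B$ behave independently as under $\mu$. Thus $\Delta=1-1/h=h\lambda$.

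Every item has the same marginal under the three distributions. So $f_B^\pm$ has conditional mean zero under $\mu$ given any one item. If $|B\cap B^*|\le1$, conditioning on the shared item, if there is one, shows that $f_B^\pm$ and $f_{B^*}^\pm$ are orthogonal.

For large $n$, Bertrand's postulate gives a prime $q\ge h$ with $n/(2h)<q\le n/h$. Identify $hq$ of the items with $\{0,\dots,h-1\}\times\mathbb Z_q$. Let $\mathcal B$ consist of the $q^2$ lines $\{(x,ax+b):0\le x<h\}$ with $a,b\in\mathbb Z_q$. Distinct lines share at most one item, and $m=o(q^2)$.

The matrix $\Sigma$ equals $\lambda\,\mathrm{Id}$ outside $B$. On $B$ it is $\lambda J_h$ for $\mu_B^+$ and $(\mathrm{Id}-J_h/h)/h$ for $\mu_B^-$. In both cases the diagonal is $\lambda$, and at most $h-1$ eigenvalues exceed $\lambda$. Now (13) gives (a).

*Construction for (b).* Form $\lfloor nd/h\rfloor$ disjoint groups of $h/d$ items. Under $\mu$, each item is present independently with probability $x=2^{-d/h}$. Put $\chi_G=1$ if all items of the group $G$ are present, and $\chi_G=-1$ otherwise. These are independent uniform signs.

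Let $\mathcal B$ consist of all unions of $d$ groups, and put $f_B^\pm=\pm\prod_{G\subseteq B}\chi_G$. For each sign these functions are orthonormal. Moreover $|\mathcal B|=\Theta(n^d)$ and $\Delta=2^{1-d}$.

Any two items meet at most two groups. Since $d\ge3$, their joint law under $\mu_B^\pm$ is the same as under $\mu$. Hence $\Sigma=x(1-x)\,\mathrm{Id}$, and $x(1-x)\le(d/h)\ln2<d/h$. Now (13) gives (b). ∎

The errors found in this proof are an underestimate of a support near $\Delta$ and an overestimate of a support equal to zero. The lower bounds therefore also hold for the metric $\gamma$ of [1], for any fixed support threshold strictly between 0 and $\Delta$.

Finally, we bound the number of providers from below.

**Theorem 4.** *Let $0<\alpha\le1/6$, $m\ge3/\alpha$ and $\binom ns\ge16$. Suppose that a sequential $\varepsilon$-LDP protocol achieves $\gamma_1\le\alpha$ with probability at least $2/3$ on every database of rank at most one whose transactions have at most $s$ items. Then*

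$$m\ge\frac{\ln\binom ns}{144\,\alpha^2(e^\varepsilon-1)^2}.$$

*Proof.* Draw a uniformly random set $X$ of $s$ items. Let each transaction independently equal $X$ with probability $6\alpha$ and be empty otherwise. By Chebyshev's inequality, more than $2\alpha m$ rows equal $X$, except with probability at most $3/(8\alpha m)\le1/8$. So with probability at least $1/2$, the items whose estimates exceed $\alpha$ are exactly those of $X$. By Fano's inequality, the mutual information between $X$ and the transcript is at least $\frac12\ln\binom ns-\ln2\ge\frac14\ln\binom ns$.

This mutual information is at most the average KL divergence of the transcript law given $X$ from the transcript law for an empty database. Given any history, the density of the next reply under the first law with respect to the second is within $6\alpha(e^\varepsilon-1)$ of 1. Bounding KL by $\chi^2$ and using the chain rule, the mutual information is at most $36m\alpha^2(e^\varepsilon-1)^2$. ∎

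Databases of rank one have $\Lambda_k=0$, and $\ln\binom ns\ge s\ln(n/s)$. So for fixed $r$ and $p$ and $s\le\sqrt n$, condition (6) matches Theorem 4 up to a constant factor.

## 5 Implementation

A provider evaluates one inner product with at most $s+1$ nonzero terms and sends one bit. The guidance has about $n$ numbers in a search batch and about $2^r(n+1)$ in the final batch. The miner changes the map $z$ at most $4r^3$ times, regardless of $n$, $\alpha$ and the itemset sizes.

Aggregating a reply takes time proportional to the length of its guidance. The pivot search takes $n\cdot\mathrm{poly}(r)$ further arithmetic operations. Finding $\hat P$ is a linear feasibility problem in at most $2^r(n+1)$ variables. After that, the direct estimate of an $h$-itemset costs $O(2^rh)$ operations. The synthetic database can be passed to an existing mining program without a support recovery step.

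We have not run experiments. Because of the factor $5^r$, condition (6) asks for far more providers than the dataset used in [1] contains.

## 6 Final Remarks

We have replaced the accuracy theorem of [1] by a bound that holds for all itemsets, depends on the width $w_k\le\sigma_{k+1}$, and is achieved under local differential privacy with guidance learned from the replies. Its coefficient $h/2$ is optimal for unrestricted transactions when $n\ll m\ll n^2$.

Three questions remain. Our number of providers is exponential in $k/\eta$, and we do not know the best dependence. For synthetic databases in the range $n\ll m\ll n^2$, the best coefficient lies between $h/2$ and $2h/3$. For larger polynomial $m$, Theorem 3(b) shows that the coefficient is still linear in $h$, but its exact value is open.
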